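# How Many Optimal Repairs Does a Soft Functional Dependency Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under soft functional dependencies (FDs), a database is repaired by choosing a subset that minimizes the weight of the deleted facts plus a penalty for each remaining violation. We ask how many different subsets are needed to stay optimal as the penalty of one FD grows from zero to infinity. We measure the worst case over databases with $n$ facts and over all the other weights, and we determine the exponent for every nonempty, nonredundant set of FDs. The answer is $n$ for one key, $n^{3/2-o(1)}$ for two keys (in particular, for a matching constraint), and $n^{2-o(1)}$ otherwise. For two keys, the upper bound is $O(n^{3/2})$, and it follows from a monotonicity property of optimal subsets. For a single non-key FD whose right-hand side takes two values, the answer is, up to a constant factor, the number of distinct entries in the $n\times n$ multiplication table.

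## 1 Introduction

Integrity constraints on real data often have exceptions. Probabilistic models of unclean data therefore give each constraint a weight and charge that weight for every violation [4, 17]. Carmeli, Grohe, Kimelfeld, Livshits and Tibi [2] studied the resulting problem of *soft repairing* for functional dependencies (FDs): find a subset of the database that minimizes the weight of the deleted facts plus the weight of the remaining violations. Their problem generalizes the computation of an optimal consistent subset [14]. They solved it in polynomial time for a single FD, extending an algorithm of De Sa et al. [4] for a single key, and for *matching constraints* such as $\{A\to B,B\to A\}$ over $R(A,B)$.

These algorithms take the weight of an FD as given, yet it is rarely clear what one violation should cost. A user who does not know will want to see the alternatives. So, how many are there? Let the weight $\lambda$ of one FD vary, and keep all other weights fixed. The range of $\lambda$ splits into intervals, which we call *phases*, in each of which one subset stays optimal. The number of violations drops from each phase to the next, so a database with $n$ facts has at most $\binom n2+1$ phases. One might expect far fewer. If a stricter constraint only ever deleted more facts, there would be at most $n+1$ phases, and one ranking of the facts would describe them all.

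We show that the three tractable cases above have three different worst-case behaviors.

- A single key has $n$ phases.
- A matching constraint has $O(n^{3/2})$ phases, and the exponent is tight.
- A single FD that is not a key has $n^{2-o(1)}$ phases. One fact can be deleted and restored $\Omega(n^2/\log n)$ times.

Three pairwise incomparable keys also give $n^{2-o(1)}$ phases. Together, our results classify all nonredundant FD sets, that is, those in which no FD follows from the others (Theorem 4). We also let all FD weights vary at once. When no left-hand side is empty and some attribute occurs in no FD, the exponent is twice the rank of a graph formed by the FDs (Theorem 8).

To our knowledge, the number of phases has not been studied before. Beskales et al. [1] generate repairs for a range of levels of trust in the constraints, in a different model where the FDs themselves are edited. The analogous question for learning problems concerns the length of the regularization path, which can be exponential [11, 15]. Tight bounds are known for parametric matroid optimization [5, 7], but they do not cover our quadratic penalties.

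Our proofs borrow from three sources. The bound for a single FD uses Ford's solution of the multiplication table problem of Erdős [8]. The upper bound for two keys shows that the optimal subsets form a chain in a majorization order. Majorization is a familiar tool in load balancing [9, 13], and the order $n^{3/2}$ of the longest chains is due to Greene and Kleitman [12]. The lower bounds for keys adapt the recursive parametric shortest-path construction of Carstensen [3] and Mulmuley and Shah [16]; see Gajjar and Radhakrishnan [10] for an exposition. The coefficients there are too large for us, since we pay for each unit of slope with a fact. We give a variant whose slopes barely exceed its number of breakpoints.

Section 2 defines the problem, and Section 3 states the classification. Sections 4 and 5 treat a single FD and matching constraints, each followed by a generalization. Section 6 lists open problems. Two proofs are deferred to the Appendix.

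## 2 Formal Setup

We follow the model of Carmeli et al. [2].

### 2.1 Databases, FDs and Keys

A *database* $D$ is a finite set of facts over a fixed set $U$ of attributes. A *violation* of an FD $\varphi=X\to Y$ is an unordered pair of facts that agree on $X$ but not on $Y$. We write $\mathsf{vio}(E,\varphi)$ for the set of violations within $E\subseteq D$. Throughout, $\Delta$ is a fixed nonempty set of *nontrivial* FDs, meaning that $Y\not\subseteq X$.

An *$X$-block* is a maximal set of facts of $D$ that agree on $X$. The FD $X\to Y$ is a *key* if $X\cup Y=U$. In that case, any two distinct facts of an $X$-block form a violation. Two keys are *incomparable* if neither left-hand side contains the other. A *matching constraint* is a pair of keys whose left-hand sides together cover $U$; such keys are incomparable.

### 2.2 Soft Constraints

Every fact $f$ and every FD $\psi$ has a nonnegative rational weight, denoted $w_f$ and $w_\psi$. A subset $E\subseteq D$ is *optimal* if it minimizes
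$$\mathsf{cost}(E\mid D)=\sum_{f\in D\setminus E}w_f+\sum_{\psi\in\Delta}w_\psi\,|\mathsf{vio}(E,\psi)|.$$

### 2.3 Problem Definition: Counting Phases

Choose a *tuned* FD $\varphi\in\Delta$ and replace its weight by a real parameter $\lambda$. The cost of $E$ becomes an affine function of $\lambda$ with slope $|\mathsf{vio}(E,\varphi)|$. Hence the minimum cost is concave and piecewise linear. A *phase* is a maximal open subinterval of $(0,\infty)$ on which the minimum cost is affine.

**Problem 1.** Determine $\pi_\Delta(n)$, the largest number of phases over all databases with at most $n$ facts, all choices of the tuned FD, and all choices of the other weights.

**Example 2.** Consider the FD $\mathsf{Zip}\to\mathsf{City}$ and the following database.

| Name | Zip | City | Weight |
|---|---|---|---|
| Ann | 02139 | Cambridge | 10 |
| Bob | 02139 | Cambridge | 2 |
| Cat | 02139 | Boston | 4 |
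| Dan | 02139 | Boston | 4 |

There are three phases. For $\lambda<1$ it is best to keep everything, at cost $4\lambda$. For $1<\lambda<3$ it is best to delete Bob, at cost $2+2\lambda$. For $\lambda>3$ it is best to restore Bob and delete Cat and Dan, at cost $8$. ∎

## 3 Preliminary Analysis

Each phase has a subset that is optimal on its closure, and a subset that is optimal inside a phase has the slope of that phase. The number of phases is therefore the length of a shortest list that contains an optimal subset for every $\lambda>0$. Since the slopes are distinct integers between $0$ and $\binom n2$, we have $\pi_\Delta(n)\le\binom n2+1$.

Call a set of positive values of $\lambda$ *separated* if no subset is optimal at two of them. A separated set of size $K$ forces at least $K$ phases. The next lemma lets us modify an instance without losing such a set.

**Lemma 3.** *Fix a weighted database $D$, finitely many values $\lambda\ge0$, and finitely many new facts. Change the existing weights by sufficiently small amounts, and add the new facts with sufficiently small weights. Then, at each of the given values, every optimal subset of the new instance meets $D$ in an optimal subset of the old instance. In particular, a separated set stays separated.*

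*Proof.* As the changes and the new weights tend to zero, the new minimum cost is at most the old one plus $o(1)$. The new cost of any subset $E$ is at least the old cost of $E\cap D$ minus $o(1)$. The claim follows because there are finitely many subsets. ∎

Two distinct subsets tie at a given $\lambda$ only on a hyperplane of fact weights. So a small perturbation can also make the optimal subset unique at each of finitely many values. Our lower bounds give weight zero to the FDs that they do not use; by Lemma 3, small positive weights work as well.

We can now state the main result.

**Theorem 4.**

1. *If $\Delta$ is a single key, then $\pi_\Delta(n)=n$.*
2. *If $\Delta$ consists of two incomparable keys, then $n^{3/2-o(1)}\le\pi_\Delta(n)\le(2+o(1))\,n^{3/2}$.*
3. *If $\Delta$ contains a non-key FD or three pairwise incomparable keys, then $n^{2-o(1)}\le\pi_\Delta(n)\le\binom n2+1$.*

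If $\Delta$ is nonredundant, then its keys are pairwise incomparable, so one of the three cases applies. In the last two cases the optimal subsets cannot, in general, be chosen as prefixes of one ranking of the facts.

The first case is simple. Suppose that a block has weights $w_1\ge\dots\ge w_s$. Keeping its $i$th fact along with the earlier ones adds $i-1$ violations, so the minimum cost of the block is $\sum_i\min\{w_i,\lambda(i-1)\}$. Each fact other than the first contributes at most one breakpoint, so there are at most $n$ phases. A single block of $n$ facts of weight $1$ attains this bound. The other cases follow from Theorems 6, 9 and 15.

## 4 A Single Functional Dependency

Let $M(m)=|\{xy\mid x,y\in\{1,\dots,m\}\}|$ be the number of distinct entries in the $m\times m$ multiplication table.

**Theorem 5** (Ford [8]). *With $\delta=1-(1+\ln\ln2)/\ln2=0.086\ldots$,*
$$M(m)=\Theta\!\left(\frac{m^2}{(\log m)^{\delta}(\log\log m)^{3/2}}\right).$$

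We prove that a non-key FD can visit every entry of the table.

**Theorem 6.** *If $\Delta$ contains a non-key FD $\varphi=X\to Y$, then $\pi_\Delta(n)\ge M(\lfloor n/2\rfloor)$. If $\Delta=\{\varphi\}$ and we consider only databases with at most two $Y$-values in each $X$-block, then the worst-case number of phases is $\Theta(M(n))$.*

*Proof.* Tune $\varphi$ and give the other FDs weight zero. Let $G_m$ consist of two groups of $m$ facts. All facts agree on $X$, and two facts agree on $Y$ exactly when they are in the same group. An attribute outside $X\cup Y$ keeps the facts distinct. In each group, the first fact has weight $m+1$, and for $i\ge2$ the $i$th fact has weight $\ln\frac{i}{i-1}$. These weights decrease strictly.

Let $\lambda\le1$. A fact takes part in at most $m$ violations, so an optimal subset keeps the first fact of each group. It therefore consists of the first $x\ge1$ facts of one group and the first $y\ge1$ facts of the other. The deleted weights telescope, and the cost is
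$$\ln\frac mx+\ln\frac my+\lambda xy=2\ln m+\lambda xy-\ln(xy).$$
Let $P$ be an entry of the table, and put $\lambda=1/P$. The function $z/P-\ln z$ has its unique minimum at $z=P$. Hence every optimal subset has $xy=P$, and the $M(m)$ values $1/P$ are separated. By Lemma 3, these statements remain true when the weights are replaced by close rationals.

For the second claim, the minimum cost is the sum of the minimum costs of the $X$-blocks. In a block with $s$ facts and at most two $Y$-values, each slope is zero or an entry of the $s\times s$ table. So the block contributes at most $M(s)$ breakpoints. By Theorem 5, $M(s)/s=O(M(n)/n)$ uniformly for $s\le n$. Summing over the blocks gives $O(M(n))$. Finally, $M(\lfloor n/2\rfloor)=\Theta(M(n))$. ∎

Consecutive entries of the table usually have very different factorizations. In the Appendix we use this to show that Bob's return in Example 2 can be repeated almost quadratically often.

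**Proposition 7.** *For a single non-key FD, there is a weighted database with at most $n$ facts and an increasing sequence of values of $\lambda$, each with a unique optimal subset, along which one fact leaves and reenters the optimal subset $\Omega(n^2/\log n)$ times.*

### 4.1 Extension to Several Weights

Now let the weights of all FDs vary. Form a multigraph whose nodes are attribute sets and that has an edge between $X$ and $X\cup Y$ for each $X\to Y$ in $\Delta$. Let $\rho$ be its rank, that is, the number of edges in a spanning forest. For example, $\{A\to B,\ AB\to C,\ A\to BC\}$ gives a triangle, so $\rho=2$.

**Theorem 8.** *Suppose that no FD of $\Delta$ has an empty left-hand side, and that some attribute (say, a row identifier) occurs in no FD. In the worst case over databases with at most $n$ weighted facts, a shortest list that contains an optimal subset for every vector of positive FD weights has length $n^{2\rho-o(1)}$.*

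*Proof.* Let $a_Z(E)$ be the number of pairs in $E$ that agree on $Z$. Then $|\mathsf{vio}(E,X\to Y)|=a_X(E)-a_{X\cup Y}(E)$. So the violation counts on a spanning forest determine all the others, and there are at most $(\binom n2+1)^\rho$ vectors of counts. For each vector it suffices to list a subset with the least deleted weight.

For the lower bound, let $U'$ be $U$ without the unused attribute. Under FD weights $w$, a pair of facts that agree exactly on $Z\subseteq U'$ pays
$$g_Z(w)=\sum_{X\to Y\in\Delta}w_{X\to Y}\bigl([X\subseteq Z]-[X\cup Y\subseteq Z]\bigr).$$
The inclusion matrix of the subsets of $U'$ is triangular and invertible. Hence the linear forms $g_Z$ have the same rank as the signed incidence matrix of the multigraph, namely $\rho$. Choose $Z_1,\dots,Z_\rho$ with independent forms. These forms have nonnegative coefficients, and $Z_i\ne U'$ because $g_{U'}=0$. The map $w\mapsto(g_{Z_i}(w))_i$ is onto $\mathbb R^\rho$, and hence open. So the image of the positive orthant contains a box $\prod_i[\gamma_i,\theta\gamma_i]$ with rational $\gamma_i>0$ and $\theta>1$.

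Take $\rho$ copies of $G_m$ with disjoint constants. In the $i$th copy, let facts of the same group agree exactly on $U'$, and let facts of different groups agree exactly on $Z_i$. There are no violations between copies, and the $i$th copy behaves like $G_m$ with $\lambda=g_{Z_i}(w)$.

The $M(m)$ separated values of $G_m$ lie in $[m^{-2},1]$, so $\Omega(M(m)/\log m)$ of them are within a factor $\theta$ of each other. Scale the fact weights of the $i$th copy to move these values into $[\gamma_i,\theta\gamma_i]$. We obtain a grid of $\Omega((M(m)/\log m)^\rho)$ points in the box, and no subset is optimal at two of them. Take $m=\lfloor n/(2\rho)\rfloor$. ∎

## 5 Matching Constraints

This section proves the second case of Theorem 4, which includes every matching constraint.

**Theorem 9.** *If $\Delta$ consists of two incomparable keys, then*
$$n^{3/2-o(1)}\le\pi_\Delta(n)\le(2\lceil\sqrt n\rceil+1)\,n+1.$$

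The method of Eisner and Severance [6] finds all $p$ pieces of such a parametric minimum with $O(p)$ calls to a solver. So, for a matching constraint, $O(n^{3/2})$ runs of the algorithm of Carmeli et al. [2] give optimal subsets for all values of the tuned weight.

### 5.1 Upper Bound

Let $X$ be the left-hand side of the tuned key and $X'$ that of the other key. View $D$ as a bipartite multigraph. Its left vertices are the $X$-blocks, its right vertices are the $X'$-blocks, and its edges are the facts. If vertex $v$ has degree $d_v$ in $E$, then it contributes $\binom{d_v}2$ violations to the key of its side. For an integer $t\ge1$, define the *excess*
$$\mathsf{exc}_t(E)=\sum_{v\text{ left}}\max\{d_v-t,0\}.$$
This is the number of facts that must be removed from $E$ so that no $X$-value occurs more than $t$ times. Although individual facts can come and go, no excess ever grows.

**Lemma 10.** *If $E$ is optimal at $\lambda$ and $E'$ is optimal at $\lambda'>\lambda$, then $\mathsf{exc}_t(E')\le\mathsf{exc}_t(E)$ for all $t\ge1$.*

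*Proof.* Let $d$ and $d'$ be the degrees in $E$ and $E'$. Color $E\setminus E'$ red and $E'\setminus E$ blue. At each vertex, pair red edges with blue edges for as long as possible. This splits the colored edges into alternating trails. Each end of an open trail is either red and at a vertex with $d_v>d'_v$, or blue and at a vertex with $d_v<d'_v$. If both ends are on the same side, then the trail has even length, so the ends have different colors and lie at different vertices.

*Switching* a trail means taking the symmetric difference with it. It changes degrees only at the ends. Suppose that we switch one trail in both $E$ and $E'$. The changes in deleted weight cancel. At a red end $v$, the two violation counts change by $-(d_v-1)$ and $d'_v$, whose sum is at most zero. Blue ends are symmetric.

Let $\xi$ and $\xi'$ be the changes in the number of violations of the tuned key in $E$ and $E'$. We have shown that $\xi+\xi'\le0$, and that the combined penalty of the other key does not grow. Since $E$ and $E'$ are optimal, it follows that $\lambda\xi+\lambda'\xi'\ge0$. Hence $(\lambda'-\lambda)\xi'\ge0$, and so $\xi'\ge0$. This holds for every trail.

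Now turn $E$ into $E'$ by switching the trails one at a time. Each degree moves monotonically from $d_v$ to $d'_v$. A switch could increase $\mathsf{exc}_t$ only if the trail has a blue left end $v$. There are two cases.

- The trail has no other left end. Then $\xi'=-(d'_v-1)\ge0$, so $d'_v=1$. The degree of $v$ rises from $0$ to $1$, which does not affect $\mathsf{exc}_t$.
- The trail also has a red left end $u$. Then $\xi'=d'_u-(d'_v-1)\ge0$. Just before the switch, $u$ has degree at least $d'_u+1$, and $v$ has degree at most $d'_v-1\le d'_u$. So one unit moves from a larger degree to a strictly smaller one, and $\mathsf{exc}_t$ does not grow. ∎

It remains to bound the length of such a chain (compare [12]). Put $r=\lceil\sqrt n\rceil$. For a subset $E$, let $x_v=\max\{d_v-1,0\}$ for each left vertex $v$. Let $\mathsf{top}_j(E)$ be the sum of the $j$ largest $x_v$, padded with zeros if necessary. Then
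$$\mathsf{top}_j(E)=\min_{t\ge1}\bigl(\mathsf{exc}_t(E)+j(t-1)\bigr),$$
where the minimum is attained when $t-1$ is the $j$th largest value. By Lemma 10, none of the $2r+1$ integers
$$\mathsf{exc}_1,\dots,\mathsf{exc}_{r+1},\ \mathsf{top}_1,\dots,\mathsf{top}_r$$
grows from one phase to the next. All of them lie in $[0,n]$.

These integers determine the multiset of positive $x_v$. Indeed, $\mathsf{exc}_t-\mathsf{exc}_{t+1}$ counts the vertices with $x_v\ge t$, which gives the multiplicities of the values below $r$. At most $n/r\le r$ values are $r$ or more, and the $\mathsf{top}_j$ give those. So the integers determine the slope $\sum_v\binom{x_v+1}2$. Their sum therefore drops strictly between consecutive phases, and there are at most $(2r+1)n+1$ phases.

### 5.2 Lower Bound

We start from a parametric shortest-path problem, turn it into a parametric matching problem, and then place many copies of the latter in one database. The first step is proved in the Appendix. Constants in asymptotic notation may depend on $k$.

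**Lemma 11.** *Fix $k\ge1$. For every integer $q\ge2$ there is an acyclic digraph with a source, a sink, $O(q^2)$ nodes and arcs, and no parallel arcs, that has the following properties.*

- *Each arc has length $c+\tau s$, where $c$ is rational, the slope $s$ is an integer, and $\tau$ is a parameter.*
- *The absolute slopes along any path sum to $O(q^{k+1})$.*
- *There are $q^k$ rational values of $\tau$ at which the shortest source–sink paths are unique and pairwise distinct.*

A *gadget* is a nonempty simple bipartite graph in which some left vertices are *optional* and some edges are *terminal*. Each edge $e$ has length $c_e+\tau s_e$, where $c_e$ is rational and $s_e$ is a nonnegative integer. Only terminal edges may have $s_e>0$. A matching is *full* if it covers all non-optional vertices, and we require that one exists. We use two kinds of gadgets.

- In an *open* gadget, optional vertices have degree one, their edges are exactly the terminal edges, and every full matching contains a terminal edge.
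- In a *closed* gadget, no vertex is optional and every edge is terminal.

In both kinds, all full matchings have the same positive number of terminal edges. A set of rational values of $\tau$ is *separated* if no full matching is shortest at two of them.

Two keys will simulate open gadgets; closed gadgets are needed only in Section 5.3. An open gadget has slopes only on pendant edges. To use Lemma 11, we record the slope of a path in the position of its endpoint.

**Lemma 12.** *Fix $k\ge1$. For every $q\ge2$ there is an open gadget with $O(q^{k+3})$ edges, slopes $O(q^{k+1})$, and $\Omega(q^{2k+1})$ separated values.*

*Proof.* Take the digraph of Lemma 11. Let $N=\Theta(q^{k+1})$ be an integer that bounds the sum of absolute slopes on any path. Build a product digraph with nodes $(v,x)$ for $0\le x\le3N$. Each arc $(u,v)$ of length $c+\tau s$ gives arcs $(u,x)\to(v,x+s)$ of length $c$, whenever both nodes exist.

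The *starts* are the nodes $(\mathrm{source},i)$ with $N<i\le2N$. The paths from the $i$th start to the sink layer are exactly the *translates* of the original source–sink paths. The translate of a path of slope $s$ ends at $(\mathrm{sink},i+s)$. We charge a path an additional $\tau j-\eta j^2$ for ending at $(\mathrm{sink},j)$, where $\eta>0$ is a small rational.

The gadget has a right vertex $a^+$ for every product node $a$, and a left vertex $a^-$ for every product node that is not a start. It has the following edges:

- an edge $a^-a^+$ of length zero for every node $a$ that is not a start;
- an edge $a^+b^-$ for every arc $(a,b)$, with the length of that arc;
- for every $j$, a terminal edge of length $\tau j-\eta j^2$ from $(\mathrm{sink},j)^+$ to a new optional vertex.

Since the product is acyclic, full matchings correspond to families of node-disjoint translates, one from each start, and lengths are preserved.

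The original shortest-path length has at least $q^k-1$ breakpoints. Fix a breakpoint $\tau^*$. Among the shortest paths at $\tau^*$, let $P^+$ and $P^-$ have the largest and smallest slopes, $s^+>s^-$. For each integer $\theta$ with $N\le\theta<2N$, consider
$$\tau=\tau^*+\eta z,\qquad z=s^++s^-+2\theta+1.$$
If a path has length $c+\tau s$, then its translate from the $i$th start costs
$$(c+\tau^*s)+\tau^*i+\eta\,(i+s)(z-i-s).$$
Choose $\eta$ small enough for all of the finitely many triples $(\tau^*,\theta,i)$. Then a cheapest translate comes from a shortest path at $\tau^*$, and among these it minimizes the last term. That term is strictly concave in $s$. Its value at $s^+$ minus its value at $s^-$ is $\eta(s^+-s^-)(2\theta+1-2i)$. So the cheapest translates have slope $s^-$ when $i\le\theta$, and slope $s^+$ when $i>\theta$.

Use $P^-$ for the starts $i\le\theta$ and $P^+$ for the others. We claim that these translates are disjoint. This is clear for two translates of the same path. At a node common to $P^-$ and $P^+$, the prefix of $P^-$ has slope at most that of the prefix of $P^+$. Otherwise, exchanging the prefixes would give a shortest path at $\tau^*$ with slope above $s^+$. Since the translates of $P^-$ start at smaller positions, they cannot meet those of $P^+$.

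Thus every shortest full matching at $\tau$ uses a cheapest translate from every start. Its total slope is
$$\sum_{N<i\le2N}i\;+\;Ns^+-(\theta-N)(s^+-s^-).$$
Apart from the constant first sum, these are $N$ distinct numbers in $(Ns^-,Ns^+]$. These intervals are disjoint for different breakpoints. We obtain at least $(q^k-1)N$ separated values. ∎

To give a fact slope $s$, we put it in a block with $s$ other facts. The next lemma shares this expense among many copies of a gadget, which become active at different scales of $\lambda$.

**Lemma 13.** *Consider a gadget with $m$ edges, slopes at most $S$, and $K$ separated values. Suppose that either the gadget is open and $\Delta$ contains two incomparable keys, or it is closed and $\Delta$ contains three pairwise incomparable keys. Then $\pi_\Delta(m(S+2B))\ge BK$ for every integer $B\ge1$.*

*Proof.* Let $X_1,\dots,X_h$ be the left-hand sides of the keys, where $h\in\{2,3\}$. Tune the key $\varphi$ of $X_1$. Give the remaining $h-1$ keys weight $1$, and all other FDs weight $0$.

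*The facts.* For a tuple $t=(t_1,\dots,t_h)$, let $f_t$ be the fact whose value in attribute $A$ is the list of those $t_j$ with $A\notin X_j$. No attribute of $X_i$ records $t_i$, and for $j\ne i$ an attribute of $X_i\setminus X_j$ records $t_j$. So $f_t$ and $f_{t'}$ agree on $X_i$ exactly when $t_j=t'_j$ for all $j\ne i$. In particular, distinct tuples give distinct facts.

Let $e$ be an edge with left end $u$ and right end $v$. The following tuples represent the $b$th *copy* of $e$ and, if $e$ is terminal, its *padding facts*. Each padding fact uses a fresh constant $*$.

| Gadget and edge | $b$th copy | Padding fact |
|---|---|---|
| closed | $(b,u,v)$ | $(*,u,v)$ |
| open, $e$ terminal | $((b,v),u)$ | $(*,u)$ |
| open, $e$ not terminal | $((b,v),(b,u))$ | none |

The copies and padding facts of a terminal edge $e$ form one $X_1$-block, which we call the *block of $e$*. Apart from the violations of $\varphi$ in these blocks, the $h$ keys are violated exactly by pairs of edges that belong to the same copy of the gadget and share a vertex.

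*The induction.* We construct databases $D_0,\dots,D_B$ with positive weights such that:

1. $D_b$ consists of $b$ copies of the gadget and some padding facts, and $|D_b|\le m(S+2b)$;
2. $D_b$ has $bK$ separated values;
3. at $\lambda=0$, the database $D_b$ has a unique optimal subset $E_b$, which contains exactly $s_e+b$ facts of the block of each terminal edge $e$.

Let $D_0$ have $s_e$ padding facts of weight $1$ for each terminal edge $e$.

Given $D_b$, put $\ell_e=s_e+b$ for terminal edges and $\ell_e=0$ for the others. Let $p_e\in\{\frac14,\frac12\}$ be a quarter of the number of non-optional ends of $e$. Add a new copy of the gadget, in which $e$ has weight
$$\varepsilon\,(p_e+\ell_e-\zeta c_e).$$
For each of the $K$ separated values $\tau$ of the gadget, consider $\lambda=\varepsilon(1+\zeta\tau)$. We first choose a small rational $\zeta>0$, and then a small rational $\varepsilon>0$. The new weights and the new values of $\lambda$ are then positive.

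*The new values.* As $\varepsilon\to0$, the cost of a subset at a new value tends to the cost of its old part at $\lambda=0$, plus the number of weight-$1$ violations in its new part. So, for small $\varepsilon$, every optimal subset has the form $E_b\cup F$, where $F$ is a set of new facts without weight-$1$ violations. Up to an additive constant and the factor $\varepsilon$, the cost of such a subset is
$$(1+\zeta\tau)\,|\mathsf{vio}(F,\varphi)|-\sum_{e\in F}p_e+\zeta\sum_{e\in F}(c_e+\tau\ell_e).$$
At $\zeta=0$, a minimizer has no violation of $\varphi$, because $p_e<1$. It is therefore a matching. For a matching, $\sum p_e$ is a quarter of the number of covered non-optional vertices. So the minimizers at $\zeta=0$ are exactly the full matchings.

For small $\zeta>0$, the minimizers are the full matchings with the least $\sum(c_e+\tau\ell_e)$. All full matchings have equally many terminal edges, so these are the shortest full matchings at $\tau$. Hence the $K$ new values are separated.

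*The old values.* For small $\varepsilon$, the old values stay separated by Lemma 3. If there are old values, then $b\ge1$. A subset $E_b\cup F$ that is optimal at a new value contains a new terminal fact, and this fact conflicts with a fact of $E_b$. At an old value $\lambda$, deleting it saves at least $\lambda$ and costs $O(\varepsilon)$. So $E_b\cup F$ is not optimal at any old value. We now have $(b+1)K$ separated values.

*Restoring property 3.* At $\lambda=0$, the old part and the new copy do not interact. Perturb the new weights so that there is a unique optimal subset $E_b\cup F_0$ at $\lambda=0$. For each terminal edge not in $F_0$, add one padding fact of small positive weight. Padding facts violate none of the weight-$1$ keys, so they are kept at $\lambda=0$. This gives property 3, and Lemma 3 preserves property 2. We have added at most $2m$ facts. ∎

Apply Lemma 13 to the gadget of Lemma 12 with $B=q^{k+1}$. We get $O(q^{2k+4})$ facts and $\Omega(q^{3k+2})$ phases. Taking the largest $q$ that fits within $n$ facts gives
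$$\pi_\Delta(n)=\Omega\bigl(n^{(3k+2)/(2k+4)}\bigr)$$
for every fixed $k$. The exponent tends to $3/2$, which completes the proof of Theorem 9.

### 5.3 Generalization to Three Keys

With a third key, every edge of a gadget can have its own slope, and the product construction is no longer needed.

**Lemma 14.** *Fix $k\ge1$. For every $q\ge2$ there is a closed gadget with $O(q^2)$ edges, slopes $O(q^{k+1})$, and $q^k$ separated values.*

*Proof.* Take the digraph of Lemma 11. Create a left vertex $v^-$ for each node except the source, and a right vertex $v^+$ for each node except the sink. Add the edges $v^-v^+$ with length zero, and an edge $u^+v^-$ with the length of each arc $(u,v)$. Perfect matchings correspond to source–sink paths, with the same lengths. Make the slopes nonnegative by adding the same $O(q^{k+1})$ to each of them. This changes the lengths of all perfect matchings equally. ∎

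**Theorem 15.** *If $\Delta$ contains three pairwise incomparable keys, then $\pi_\Delta(n)\ge n^{2-o(1)}$.*

*Proof.* Apply Lemma 13 to the gadget of Lemma 14 with $B=q^{k+1}$. We get $O(q^{k+3})$ facts and at least $q^{2k+1}$ phases. The exponent $(2k+1)/(k+3)$ tends to $2$. ∎

This completes the proof of Theorem 4.

## 6 Conclusions and Open Problems

We asked how many optimal subsets a user must consider when the weight of a soft FD is unknown. For nonredundant FD sets, the worst-case exponent is $1$, $3/2$ or $2$. The single FD and the matching constraint are both tractable for given weights, but they respond differently to tuning. Under a matching constraint, every excess is monotone in the tuned weight. A single non-key FD already comes within a small power of $\log n$ of the trivial bound.

Superlinear lower bounds need a rich set of weights. If all fixed weights are integers and each fact has weight at most $C$, then the intercepts of the phases are distinct integers in $[0,Cn]$, so there are at most $Cn+1$ phases.

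**Open Problems.** The following questions remain.

- Theorem 4 leaves out the redundant sets that consist only of keys and contain no three pairwise incomparable ones. The simplest is $\{\emptyset\to AB,\ A\to B\}$ over $R(A,B)$. When $A\to B$ is tuned, an optimal subset consists of the highest members of a family of lines, so the question is related to levels in line arrangements [5].
- Can a single FD have $\Omega(n^2)$ phases when its right-hand side takes many values? Can two keys have $\Omega(n^{3/2})$ phases?
- How many optimal subsets are needed when both weights of a matching constraint vary? Theorem 8 does not apply, since every attribute occurs in the FDs.

## A Details for Section 4

*Proof of Proposition 7.* Use $G_m$ with $m=\lfloor n/2\rfloor$, and write $M=M(m)$. Let $P_1<\dots<P_M$ be the entries of the table. Perturb the weights so that the optimal subset at each $1/P_t$ is unique. It keeps prefixes of the two groups, of lengths $x_t$ and $y_t$ with $x_ty_t=P_t$. The *step* from $t$ to $t+1$ has *gap* $P_{t+1}-P_t$ and *move* $(u,v)=(x_{t+1}-x_t,\,y_{t+1}-y_t)\ne(0,0)$. It changes the status of at least $H=\max\{|u|,|v|\}$ facts.

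Put $\Gamma=4m^2/M$. The gaps sum to less than $m^2$, so at most $M/4$ steps have a gap above $\Gamma$.

Fix a move $(u,v)$ with $H\le m$, and let $d=\gcd(u,v)$. A step with this move and gap $g$ satisfies $vx_t+uy_t+uv=g$. So $d$ divides $g$, which leaves at most $\Gamma/d$ positive values $g\le\Gamma$. For each of them, consecutive integer solutions differ by $(u,-v)/d$. Hence at most $1+md/H\le2md/H$ solutions lie in $\{1,\dots,m\}^2$. It follows that at most $2\Gamma m/H$ steps have this move and a gap of at most $\Gamma$.

There are $8H$ moves for each value of $H$. So at most $16\Gamma mh$ steps have a gap of at most $\Gamma$ and $H\le h$. For $h=M/(64\Gamma m)=M^2/(256m^3)$, this number is $M/4$. Therefore at least $M/2-1$ steps change more than $h$ facts each. One of the $2m$ facts thus changes its status $\Omega(Mh/m)=\Omega(M^3/m^4)$ times. Since $3\delta<1$, Theorem 5 shows that this is $\Omega(n^2/\log n)$. ∎

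## B Details for Section 5

*Proof of Lemma 11.* As in [3, 10, 16], we join recursively built layered graphs by layers in which a path chooses one digit of $\tau$. To keep the slopes small, we describe the graph as a program that acts on one real register, and we bound the content of that register throughout.

**Programs.** A program $I_1;\dots;I_p$ defines layers $V_p,\dots,V_0$, whose nodes are labeled by integers. The layer $V_p=\{0\}$ is the source. Instruction $I_j$ gives the arcs from $V_j$ to $V_{j-1}$, and $V_{j-1}$ consists of their heads. Every node of $V_0$ has an arc of length zero to the sink.

For a fixed $\tau$, we say that *the register holds $\gamma$ after $I_j$* if the distance from each $x\in V_j$ to the sink is $C-\gamma x$, for some $C$ independent of $x$. Initially, the register holds $0$. There are two instructions.

- $\mathsf{add}(a)$, for an integer $a$, has arcs $x\to x$ of length $-\tau ax$. It changes the register from $\gamma$ to $\gamma+a\tau$.
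- $\mathsf{digit}(\kappa,\mu)$, for rationals $\kappa>0$ and $\mu$, has arcs $x\to x+r$ of length $\kappa r^2/2+\mu xr$, for $r\in\{0,\dots,q-1\}$.

If the register holds $\gamma$ before a digit instruction, then the new distance from $x$ is
$$C-\gamma x+\min_r\bigl(\kappa r^2/2-r(\gamma-\mu x)\bigr).$$
Suppose that some $r^*\in\{0,\dots,q-1\}$ satisfies
$$|\gamma-\mu x-\kappa r^*|<\kappa/2\quad\text{for every node }x\text{ of the layer.}\tag{1}$$
Then $r^*$ is the unique minimizer for every $x$, and the register becomes $\gamma-\mu r^*$. We say that the instruction *selects* $r^*$.

**The construction.** Put $W=2^kq$, $\beta=8q$, and $L_h=(8W)^{k+1-h}$ for $0\le h\le k+1$. Define
$$\Pi_0(a)=\mathsf{add}(a),\qquad
\Pi_h(a)=\Pi_{h-1}(L_h);\ \mathsf{digit}(L_h\beta^{-h},\,a\beta^{-h});\ \Pi_{h-1}(a-L_h).$$
The displayed digit instruction has *level* $h$. Our graph is that of $\Pi_k(0)$.

The program has $2^k$ add instructions and $2^k-1$ digit instructions. So all labels lie in $[0,W]$, and there are $O(q^2)$ nodes and arcs. Every call $\Pi_h(a)$ has $|a|\le2L_{h+1}$. Indeed, this holds for $\Pi_k(0)$, and it implies that $L_h$ and $|a-L_h|$ are at most $2L_h$. Hence the absolute slopes along a path sum to at most $2^k\cdot2L_1W=O(q^{k+1})$.

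**Correctness.** Choose digits $r_1,\dots,r_k\in\{0,\dots,q-1\}$. Let $t_h=\sum_{h<i\le k}r_i\beta^{-i}$ and $\tau=t_0$. Then $t_{h-1}=r_h\beta^{-h}+t_h$ and $0\le t_h<\beta^{-h}/8$.

We prove the following claim by induction on $h$. Suppose that a call $\Pi_h(a)$ in the program starts with register $\gamma$, where $|\gamma|\le L_h\beta^{-h}/8$. Then it ends with register $\gamma+at_h$, and each of its digit instructions of level $i$ selects $r_i$.

The case $h=0$ is immediate. Let $h\ge1$, and put $\kappa=L_h\beta^{-h}$ and $\mu=a\beta^{-h}$. Then $|\gamma|\le\kappa/8$ and
$$|\mu|W\le2L_{h+1}W\beta^{-h}=\kappa/4.$$
The induction hypothesis applies to any register of absolute value at most $\kappa q$, because $\kappa q\le L_{h-1}\beta^{-(h-1)}/8$. So after the first recursive call the register holds
$$\gamma_1=\gamma+L_ht_{h-1}=\kappa r_h+(\gamma+L_ht_h),\qquad\text{where }|\gamma+L_ht_h|<\kappa/4.$$
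Since $|\mu x|\le\kappa/4$ for all labels $x$, condition (1) holds for $\gamma_1$ with $r^*=r_h$. The register becomes $\gamma_2=\gamma_1-\mu r_h$, and $|\gamma_2|\le\kappa(q-1)+\kappa/2\le\kappa q$. The second recursive call therefore leaves
$$\gamma_2+(a-L_h)t_{h-1}=\gamma+a\,(t_{h-1}-r_h\beta^{-h})=\gamma+at_h.$$
This proves the claim.

Apply the claim to $\Pi_k(0)$ with $\gamma=0$. The shortest path at $\tau$ is unique, and it advances by $r_i$ at every digit instruction of level $i$. Hence the $q^k$ choices of digits give $q^k$ distinct unique shortest paths. ∎
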